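# Detecting Smooth Manifolds in Clutter using Nested Polynomial Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many of $n$ points in the $d$-dimensional cube must lie on an unknown $k$-dimensional manifold of smoothness $\alpha>1$ before the sample can be distinguished from uniform clutter. Scanning over manifolds is known to succeed with order $n^\rho$ such points, where $\rho=k/(k+\alpha(d-k))$. We prove a lower bound for all tests, which shows that the minimax threshold has order $n^{\min(\rho,1/2)}$ unless $\rho=1/2$ and $\alpha$ is an integer. Surfaces of bounded curvature in three dimensions are one of these exceptions, and we show that their threshold has order $\sqrt{n/\log n}$, below the scan rate. The optimal test follows a nested sequence of blocks in a hierarchical partition and runs in polynomial time. In every exceptional case we determine the threshold up to a power of $\log n$ and show that the scan rate is suboptimal.

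## 1 Introduction

Suppose we observe independent points $Z_1,\dots,Z_n\in[0,1]^d$ and wish to test
$$H_0: Z_i\sim \mathrm{Unif}[0,1]^d\qquad\text{against}\qquad H_1: Z_i\sim\Big(1-\frac mn\Big)\mathrm{Unif}[0,1]^d+\frac mn P_f .$$
Here $P_f$ is spread over the graph of an unknown function $f:[0,1]^k\to[0,1]^r$ of Hölder smoothness $\alpha$, and $r=d-k$. We ask how large $m$, the expected number of planted points, must be for reliable detection.

Arias-Castro, Donoho and Huo [4] introduced this problem for planar curves with $1<\alpha\le2$, where they identify the threshold $n^{1/(1+\alpha)}$. In general dimension, the largest number of clutter points on a smooth graph has order
$$n^\rho,\qquad \rho=\frac{k}{k+\alpha r},$$
and scanning over graphs succeeds when $m$ is a large multiple of this quantity [5, 6]. The count explains why the scan needs $n^\rho$ points, but it does not constrain other tests. To our knowledge, the minimax threshold in general dimension has remained open, even for surfaces in $\mathbb R^3$.

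The same clutter model is used to study manifold estimation [1, 13] and manifold clustering [3] with outliers. A detection threshold marks the level of contamination at which one can no longer tell whether there is a manifold to learn. It is also relevant to the search for filaments and sheets in three-dimensional point clouds.

A related line of work concerns a lattice path with elevated mean in Gaussian noise [2, 11]. There, combining evidence across scales gains a logarithmic factor. Those results concern one-dimensional paths and make no use of higher smoothness.

In this paper we prove an information-theoretic lower bound for all $k$, $d$ and $\alpha>1$. It shows that the scan rate is optimal when $\alpha r>k$, and that the threshold is $\sqrt n$ when $\alpha r<k$.

We then turn to the critical case $\alpha r=k$, where the two rates coincide. For integer $\alpha$ we give a test that improves on both. For hypersurfaces of even dimension it matches our lower bound. In particular, a surface of bounded curvature in $\mathbb R^3$ can be detected even when it carries far fewer points than the best surface through pure clutter.

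| Setting | Necessary (Thm. 3) | Sufficient |
|---|---|---|
| $\alpha r>k$ | $n^\rho$ | $n^\rho$ [4, 6] |
| $\alpha r<k$ | $\sqrt n$ | $\sqrt n$ (Prop. 2) |
| $\alpha r=k$, $\alpha$ not an integer | $\sqrt n$ | $\sqrt n$ [6] |
| $r=1$, $\alpha=k$ even | $\sqrt{n/\log n}$ | $\sqrt{n/\log n}$ (Thm. 4) |
| $\alpha r=k$, other integer cases | $\sqrt n\,(\log n)^{-r/2}$ | $\sqrt n\,(\log n)^{-r/4}$ (Thm. 4) |

*Table 1: The number of planted points needed for detection.*

Table 1 places these results next to earlier work. The first four rows are tight up to constants, and they include every curve and surface in dimensions two and three. In the last row we fall short of matching bounds by a power of $\log n$.

## 2 Main Results

Fix integers $k,r\ge1$ and reals $\alpha>1$, $\beta>0$. Let $\mathcal H$ be the set of functions $f:[0,1]^k\to[0,1]^r$ satisfying two conditions:

1. The partial derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $\beta$.
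2. Those of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $\beta$.

Thus $\alpha=2$ means bounded second derivatives.

The planted law $P_f$ is the law of $(X,f(X))$, where the *base point* $X$ has a density $w_f$ with $1/B\le w_f\le B$. Any fixed measurable assignment $f\mapsto w_f$ is allowed. This covers both a uniform base point and normalized surface measure.

The risk of a test is its type I error plus its largest type II error over $\mathcal H$, and $R^\star$ is the infimum of the risk over all tests. Constants $c,C$ depend only on $k,r,\alpha,\beta,B$. We write $|\cdot|$ for the maximum norm of a vector and for the volume of a set.

Our main tool is the partition of $[0,1]^k$ into dyadic cubes. A cube $Q$ at level $j$ has side $\ell(Q)=2^{-j}$, and $\|u\|_Q$ denotes the average of $|u|$ over $Q$.

**Definition 1.** For integer $\alpha$, the **excess** of $f$ on $Q$ is
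$$E(Q)=\ell(Q)^{-\alpha}\min_p\|f-p\|_Q,$$
where $p$ ranges over $\mathbb R^r$-valued polynomials of degree at most $\alpha$. A **chain** of length $N$ and depth $L$ is a sequence $Q_1\supsetneq\dots\supsetneq Q_N$ of dyadic cubes of level at most $L$. It is **$\kappa$-flat** if $E(Q_i)\le\kappa$ for all $i$.

If $Q'\subset Q$ lies $t$ levels below $Q$, then using the same polynomial on both cubes gives
$$E(Q')\le 2^{(k+\alpha)t}E(Q).\tag{1}$$

### 2.1 General Guarantees

The standard test counts points in tubes around the members of a net of $\mathcal H$. Thin tubes give the known rate $n^\rho$, and tubes of constant width give $\sqrt n$. We record this routine bound for completeness.

**Proposition 2.** *If $m=\omega(n^{\min(\rho,1/2)})$, then $R^\star\to0$.*

Our first theorem is a converse.

**Theorem 3.** *We have $R^\star\to1$ in each of the following cases.*

1. *$\alpha r>k$ and $m=o(n^\rho)$.*
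2. *$m=o(\sqrt n)$, and either $\alpha r<k$, or $\alpha r=k$ with $\alpha$ not an integer.*
3. *$\alpha r=k$ with $\alpha$ an integer, and $m=o(\sqrt n\,(\log n)^{-r/2})$.*

The proof draws $f$ from a prior that fluctuates at every scale. The main difficulty is that planted points form clusters at many scales, and each cluster reveals something about $f$. We describe a set of points by a tree that records these scales. Because $\alpha>1$, the random slope of $f$ makes an isolated pair much less informative than its diameter suggests. This makes the sum over trees converge without logarithmic losses.

### 2.2 Guarantees at Critical Smoothness

Let $\alpha r=k$ with $\alpha$ an integer. A slab of thickness $\kappa\ell(Q)^\alpha$ around the graph over $Q$ holds about $m|Q|$ planted points and $n\kappa^r|Q|^2$ clutter points. Its squared signal-to-noise ratio is therefore about $m^2/(n\kappa^r)$, *whatever the size of $Q$*. So we are free to look for the places where $f$ is flattest, however small they are.

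Let $\mathcal N(Q)$ be the set of polynomials of degree at most $\alpha$ whose coefficients, after mapping $Q$ to the unit cube, are integer multiples of $c\kappa\ell(Q)^\alpha$. We choose $c$ so that rounding to $\mathcal N(Q)$ changes a polynomial by at most $\kappa\ell(Q)^\alpha$ on $Q$.

A **candidate** is a chain together with polynomials $p_i\in\mathcal N(Q_i)$ such that
$$\|p_1\|_{Q_1}\le3,\qquad \|p_{i+1}-p_i\|_{Q_{i+1}}\le4\kappa\,\ell(Q_i)^\alpha\frac{|Q_i|}{|Q_{i+1}|}.\tag{2}$$
With $Q_{N+1}=\emptyset$, it defines disjoint slabs
$$T_i=\{(x,y)\in[0,1]^d: x\in Q_i\setminus Q_{i+1},\ |y-p_i(x)|\le8\kappa\ell(Q_i)^\alpha\}$$
and a score
$$F=\frac{4B}N\sum_{i=1}^N\frac{\mathbf 1_{T_i}-|T_i|}{|Q_i|}.\tag{3}$$

> **Algorithm 1: Chain Scan**
>
> Set $L=\lfloor(\log_2n)/(8k)\rfloor$, and set $N,\kappa$ as in Proposition 6.
>
> (1) For every candidate of length $N$ and depth $L$, compute $\sum_{i=1}^nF(Z_i)$.
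>
> (2) Reject $H_0$ if one of these sums is at least $m/2$.

The score gives every scale equal weight, as does the linear statistic of [2] for paths with a known origin. Here the location is unknown, and condition (2) keeps the cost of searching for it bounded per level.

**Theorem 4.** *Let $\alpha r=k$ with $\alpha\ge2$ an integer. Algorithm 1 examines $n^{O(1)}$ candidates, and its risk tends to zero if*
$$m=\omega\big(\sqrt n\,(\log n)^{-r/4}\big).$$
*If moreover $r=1$ and $\alpha$ is even, it suffices that $m=\omega(\sqrt{n/\log n})$.*

Combining this with Theorem 3 settles the case of surfaces.

**Corollary 5.** *For $k=2$, $d=3$ and $\alpha=2$, we have $R^\star\to0$ if $m=\omega(\sqrt{n/\log n})$, and $R^\star\to1$ if $m=o(\sqrt{n/\log n})$.*

| Manifold | Threshold |
|---|---|
| Curve in $\mathbb R^2$ | $n^{1/3}$ |
| Curve in $\mathbb R^3$ | $n^{1/5}$ |
| Surface in $\mathbb R^3$ | $\sqrt{n/\log n}$ |
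| Surface in $\mathbb R^4$ | $n^{1/3}$ |
| Hypersurface in $\mathbb R^d$, $d\ge4$ | $\sqrt n$ |

*Table 2: Minimax thresholds under bounded curvature ($\alpha=2$).*

### 2.3 Constructing Flat Chains

Taylor's theorem only gives $E(Q)\le C$. Theorem 4 rests on the existence of chains with much smaller excess.

**Proposition 6.** *Let $\alpha$ be an integer. There are constants $c_0,C_0>0$ such that, for all large $L$, every $f\in\mathcal H$ has a $\kappa$-flat chain of depth $L$ and length $N=\lceil c_0L\rceil$, with $\kappa=C_0/\sqrt L$. If $r=1$ and $\alpha=k$ is even, the same holds with $\kappa=C_0/L$.*

The first bound holds around a typical point, and it follows from an inequality of Dorronsoro [12]. The second requires a carefully chosen point. It is similar in spirit to Bourgain's theorem that a bounded analytic function has finite variation along some radius [10], though we do not use that result.

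To find the point, let $\Phi(Q)$ be the average over $Q$ of the bounded function $\Delta^{\alpha/2}f$. Fix parameters $\sigma,\nu>0$. Call $Q$ **calm** if
$$\Phi(Q')\le\Phi(Q)+\sigma t$$
for every $t\ge1$ and every dyadic $Q'\subset Q$ that lies $t$ levels below $Q$. Call a subcube of $Q$ **inner** if its distance from the boundary of $Q$ is at least $\nu\ell(Q)$.

> **Algorithm 2: FindChain** (used only in the analysis)
>
> Given $f,\sigma,\nu$ and integers $T,M$, start at $Q=[0,1]^k$.
>
> (1) While $Q$ is not calm, *jump* to a subcube that violates the definition.
>
> (2) Record $Q$, then *step* to the inner subcube $T$ levels below it with the largest $\Phi$.
>
> (3) Repeat from (1) until $M$ steps have been taken.

Jumps increase the bounded quantity $\Phi$, so they can use only a small share of the levels. On a calm cube $\Delta^{\alpha/2}f$ is nearly constant in a weak sense, and ellipticity then forces the excess to contract.

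## 3 Conclusion

We have determined the minimax threshold for detecting a smooth manifold in clutter up to constants in the first four rows of Table 1, and up to a power of $\log n$ in the last. The number of clutter points that a manifold can interpolate gives the right answer when $\alpha r>k$. It gives the wrong answer for surfaces of bounded curvature in $\mathbb R^3$, because every such surface has a point near which it is unusually close to quadratic.

The exact logarithmic factor remains open in the last row, where our argument lacks a scalar elliptic operator that controls all of $f$. We have also not treated $\alpha\le1$, where the gain from random slopes disappears.

## A Proof of Theorem 3

We define a prior, bound the joint density of its values at finitely many points, and apply the truncated second moment method [15]. Throughout, $\lambda=m^2/n$ and $h_j=4^{-j}$.

### A.1 The Prior

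Fix a smooth function $\psi$ on $\mathbb R^k$ that equals $1$ on $\{|x|\le1/16\}$ and vanishes outside $\{|x|\le1/8\}$. Given amplitudes $a_j>0$, let the $r$ coordinates of $f$ be independent copies of
$$\frac12+\sum_{j\ge0}a_jh_j^\alpha\sum_{z\in(h_j/32)\mathbb Z^k}\psi\Big(\frac{x-z}{h_j}\Big)\Big(\xi_{j,z,0}+\sum_{l=1}^k\xi_{j,z,l}\frac{x_l-z_l}{h_j}\Big),$$
where the $\xi$'s are independent and uniform on $[-1/2,1/2]$. Multiscale priors of this kind were built for paths in [14] and used for detection in [2].

The derivatives of order $s\le\lceil\alpha\rceil$ of the $j$th term are bounded by $Ca_jh_j^{\alpha-s}$. Hence $f\in\mathcal H$ whenever $\sum_ja_j$ is at most a small constant.

If $\alpha$ is not an integer, it suffices that $\sup_ja_j$ is small. Indeed, with $u=\alpha-\lceil\alpha\rceil+1\in(0,1)$,
$$\sum_j\min\big(h_j^u,\ |x-x'|h_j^{u-1}\big)\le C|x-x'|^u .$$

All our choices of amplitudes will also satisfy
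$$a_j\le4^{(\alpha-1)/2}a_{j-1}.\tag{4}$$

### A.2 The Type of a Point Set

We organize a set $A\subset[0,1]^k$ of $q\ge1$ points by nested nets, as in a cover tree [9]. All choices are made by a fixed rule, such as lexicographic order.

Let $A_0\subset A_1\subset\cdots$, where $A_j$ is a maximal subset of $A$ with pairwise distances greater than $h_j$. Then $A_0$ is a single point, the root. The *level* $j(v)$ of a point $v$ is the first $j$ with $v\in A_j$. The *parent* $p(v)$ of a non-root point is its nearest point in $A_{j(v)-1}$, so
$$h_{j(v)}<|v-p(v)|\le4h_{j(v)}.\tag{5}$$

Order $A$ by level. For a non-root $v$, let $j^-(v)$ be the level of its preceding sibling, or of its parent if it has no preceding sibling. Its *drop* is $\delta(v)=j(v)-j^-(v)\ge0$. The root has drop $0$.

The **type** $\tau$ of $A$ is the resulting ordered rooted tree, labelled by the drops. The type determines all levels. Put $D=\sum_v\delta(v)$. There are at most $4^q$ ordered rooted trees on $q$ vertices, so for every $\theta>0$,
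$$\sum_{\tau\text{ with }q\text{ vertices}}4^{-\theta D}\le\Big(\frac4{1-4^{-\theta}}\Big)^q.\tag{6}$$
By (5), the tuples in $([0,1]^k)^q$ of type $\tau$ have total volume at most
$$q!\prod_v(8h_{j(v)})^k.\tag{7}$$

**Lemma 7.** *Let $v$ have parent $p$, and let $i=j^-(v)$. Every point $w\ne p$ that precedes $v$ satisfies $|w-p|>h_i/6$.*

*Proof.* Since $p\in A_i$, the claim is clear for $w\in A_i$. Otherwise follow parents from $w$ until reaching a point $w^*\in A_i$, and let $w'$ be the point visited just before $w^*$. Then $w'$ precedes $v$ and has level greater than $i$. Every sibling preceding $v$ has level at most $i$, so $w^*\ne p$.

The point $w'$ is at least as close to its parent $w^*$ as to $p$. Hence $|w'-p|\ge|w^*-p|/2>h_i/2$. Finally, (5) gives $|w-w'|\le\sum_{j\ge i+2}4h_j=h_i/3$. ∎

The next lemma is a form of local nondeterminism [8], strengthened by a factor that decays with the total drop. Put $\gamma=r(\alpha-1)/2>0$.

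**Lemma 8.** *Under (4), the vector $(f(v))_{v\in A}$ has a density $\pi_A$ with*
$$\|\pi_A\|_\infty\le C^q\,4^{-\gamma D}\prod_v\big(a_{j(v)}h_{j(v)}^\alpha\big)^{-r}.$$

*Proof.* Consider one coordinate of $f$, and condition on the coefficients whose level exceeds all levels in $A$. The values on $A$ are then a constant vector plus $\mathbf M\xi$, where $\mathbf M$ is a finite matrix with one row per point and $\xi$ is uniform on a unit cube.

Ball's theorem [7] states that a central section of the unit cube of codimension $q$ has volume at most $2^{q/2}$. Parallel sections are no larger, by the Brunn–Minkowski inequality. So $\mathbf M\xi$ has density at most
$$2^{q/2}\det(\mathbf M\mathbf M^T)^{-1/2}=2^{q/2}\prod_v s_v^{-1},$$
where $s_v$ is the Euclidean distance from row $v$ to the span of the preceding rows. If a coefficient vector $e$ produces a function $\varphi$ that vanishes at all points preceding $v$, then $s_v\ge|\varphi(v)|/\|e\|_2$. We now construct such functions. Write $j=j(v)$ and $\delta=\delta(v)$.

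If $\delta\le3$, take a level-$j$ grid point $z$ within $h_j/64$ of $v$, and let $\varphi(x)=a_jh_j^\alpha\psi((x-z)/h_j)$. The preceding points lie in $A_j$, so $\varphi$ vanishes on them. Thus $s_v\ge a_jh_j^\alpha$.

If $\delta\ge4$, let $i=j-\delta$ and $p=p(v)$. Take a level-$i$ grid point $z$ within $h_i/64$ of $p$, and a coordinate $l$ with $|v_l-p_l|>h_j$. Set
$$\varphi(x)=a_ih_i^\alpha\,\psi\Big(\frac{x-z}{h_i}\Big)\frac{x_l-p_l}{h_i}.$$
Its coefficient vector has norm at most $2$. It vanishes at $p$. It also vanishes at the other preceding points, by Lemma 7 and the inequality $1/8+1/64<1/6$. Since $|v-z|\le4h_j+h_i/64\le h_i/16$, the bump equals $1$ at $v$. Using (4),
$$2s_v\ge a_ih_i^{\alpha-1}h_j\ge a_jh_j^\alpha4^{(\alpha-1)\delta/2}.$$

In both cases $s_v\ge ca_jh_j^\alpha4^{(\alpha-1)\delta/2}$. Multiplying over $v$ and over the $r$ independent coordinates proves the lemma. ∎

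### A.3 The Second Moment

We will declare some types *allowed*. A set is *admissible* if all its nonempty subsets have allowed types. Let $\zeta$ be the probability that the planted base points do not form an admissible set.

**Lemma 9.** *We have $R^\star\ge1-\sqrt{W+2\zeta}$, where*
$$W=\sum_{\tau\text{ allowed}}(C\lambda)^q\,4^{-\gamma D}\prod_vh_{j(v)}^{k-\alpha r}a_{j(v)}^{-r}.\tag{8}$$

*Proof.* Let $S\subset\{1,\dots,n\}$ be the set of planted indices, which contains each index independently with probability $m/n$. Let $g_q$ be the joint density of $q$ planted points, averaged over the prior, with $g_0=1$. Then $g_q(x,y)\le B^q\pi_x(y)$ almost everywhere.

Write $X_i$ for the first $k$ coordinates of $Z_i$. The likelihood ratio of the averaged alternative to the null is at least
$$\Lambda=\mathbb E_S\big[\mathbf 1\{X_S\text{ admissible}\}\,g_{|S|}(Z_S)\big],$$
and $\mathbb E_0\Lambda=1-\zeta$.

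Expand $\Lambda^2$ using independent sets $S,S'$. If both $X_S$ and $X_{S'}$ are admissible, then so is $X_{S\cap S'}$. Keep only this last condition and integrate out the points outside $S\cap S'$. Since $\mathbb P(|S\cap S'|=q)\le\lambda^q/q!$,
$$\mathbb E_0\Lambda^2\le1+\sum_{q\ge1}\frac{\lambda^q}{q!}\int_{x\text{ admissible}}\int g_q(x,y)^2\,dy\,dx .$$
The inner integral is at most $B^{2q}\|\pi_x\|_\infty$. By (7) and Lemma 8, $\mathbb E_0\Lambda^2\le1+W$. Therefore
$$R^\star\ge\mathbb E_0\min(1,\Lambda)\ge1-\sqrt{\mathbb E_0(\Lambda-1)^2}\ge1-\sqrt{W+2\zeta}.\qquad∎$$

### A.4 Choosing the Amplitudes

We treat the two simpler cases first.

**Case 2.** Take $a_j=ch_j^{k/r-\alpha}$ and allow all types, so that $\zeta=0$. The amplitudes are summable if $\alpha r<k$ and constant if $\alpha r=k$, so the prior is supported on $\mathcal H$. Every factor of the product in (8) equals $c^{-r}$. By (6), $W\le\sum_{q\ge1}(C\lambda)^q\to0$.

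**Case 3.** Let $J$ be the least integer with $h_J^k\le n^{-3}$. Take $a_j=(c/J)2^{-(j-J)_+}$, and allow the types whose levels are all at most $J$. By (5), an inadmissible set has two points within distance $h_J$. Hence $\zeta\le m^2B(2h_J)^k\to0$. By (6), $W\le\sum_{q\ge1}(C\lambda J^r)^q\to0$.

**Case 1.** Put $s=\alpha r-k>0$, and let $J\ge0$ be the least integer with $mh_J^k\le1$. Since $2+s/k=1/\rho$,
$$\lambda h_J^{-s}\le C\max(1,m^{1/\rho})/n\to0.\tag{9}$$
For a type $\tau$ define
$$V=\sum_v(j(v)-J),\qquad U=\sum_v(j(v)-J)_+ .$$

**Lemma 10.** *The planted base points contain a set of type $\tau$ with probability at most $C^q\min(4^{-kV},4^{kD-kU})$.*

*Proof.* Condition on $f$. The expected number of ways to assign distinct planted points to the vertices of $\tau$ so that (5) holds is at most
$$\prod_vmB(8h_{j(v)})^k\le C^q4^{-kV}.$$
This proves the first bound.

For the second, call $v$ *coarse* if $j(v)\le J$. The parent of a coarse vertex is coarse. Let $j^+(v)$ be the level of the last child of $v$, or $j(v)$ if $v$ is a leaf. The drops of the children of $v$ sum to $j^+(v)-j(v)$.

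Given a set of type $\tau$, round each coarse point $v$ to a nearest point $\hat v$ of $h_{j^+(v)}\mathbb Z^k$. Every child $u$ of $v$ then lies within $5h_{j(u)}$ of $\hat v$. Given the rounded position of its parent, $\hat v$ has at most $C4^{k(j^+(v)-j(v))}$ possible values. The same bound holds for the root. So the rounded coarse points have at most $C^q4^{kD}$ possible configurations.

Fix one configuration. The expected number of ways to assign distinct planted points to the remaining vertices, subject to these distance constraints, is at most
$$\prod_{v:\,j(v)>J}mB(10h_{j(v)})^k\le C^q4^{-kU}.$$
A union bound over configurations finishes the proof. ∎

Set $\theta=\min(1,\gamma/(4s))$ and $\eta=\min(s,\gamma/16)/r$. Take $a_j=c4^{-\eta|j-J|}$. These amplitudes satisfy (4), and their sum is small uniformly in $J$ when $c$ is small.

For a large constant $H$, allow the types with
$$V\le\theta D+Hq\qquad\text{and}\qquad U\le2D+Hq .$$
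By Lemma 10, any other type appears with probability at most $C^q4^{-kHq-k\theta D}$. So (6) gives $\zeta\le\sum_{q\ge1}(C4^{-kH})^q$.

Since $\sum_v|j(v)-J|=2U-V$, the term of (8) belonging to $\tau$ is at most
$$(C\lambda h_J^{-s})^q\,4^{(s-\eta r)V+2\eta rU-\gamma D}.$$
We have $0\le s-\eta r\le s$. Hence, for an allowed type, the exponent of $4$ is at most
$$(s\theta+4\eta r-\gamma)D+3sHq\le-\gamma D/2+3sHq .$$
By (6) and (9), $W\to0$ for every fixed $H$. Letting $n\to\infty$ and then $H\to\infty$ in Lemma 9 gives $R^\star\to1$. ∎

## B Proof of Proposition 2

Both of our upper bounds use the following lemma.

**Lemma 11.** *Let $\mathcal F$ be a finite family of functions on $[0,1]^d$ with $\int F=0$, $\int F^2\le v$ and $\|F\|_\infty\le b$. Suppose that for every $f\in\mathcal H$ some $F\in\mathcal F$ has $\int F\,dP_f\ge1$. Then the test that rejects when $\max_F\sum_iF(Z_i)\ge m/2$ has risk at most*
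$$\#\mathcal F\cdot\exp\Big(-\frac{m^2}{8nv+2bm}\Big)+\frac{4(nv+mb^2)}{m^2}.$$

*Proof.* Bernstein's inequality and a union bound give the first term as a bound on the type I error. Under the alternative, the sum for a suitable $F$ has mean at least $m$ and variance at most $nv+mb^2$. Chebyshev's inequality gives the second term. ∎

By the theorem of Kolmogorov and Tikhomirov [16], for $h\le1/4$ the class $\mathcal H$ has an $h^\alpha$-net in the uniform norm with at most $\exp(Ch^{-k})$ members. For each member $f_0$, let
$$T=\{(x,y)\in[0,1]^d:|y-f_0(x)|\le h^\alpha\},\qquad F=2(\mathbf 1_T-|T|).$$
Each tube has volume at most $(2h^\alpha)^r\le1/2$, and every graph lies in some tube. So Lemma 11 applies with $b=2$ and $v=Ch^{\alpha r}$.

If $m=\omega(\sqrt n)$, take $h=1/4$. If $m=\omega(n^\rho)$, take $h=n^{-1/(k+\alpha r)}$, so that $nv$ and $\log\#\mathcal F$ are both $O(n^\rho)$. In either case the risk tends to zero. ∎

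## C Proof of Theorem 4

We first analyze the scan assuming Proposition 6, and then construct the chains. Note that $k=\alpha r\ge2$.

### C.1 The Scan

**Number of candidates.** By equivalence of norms on polynomials, a $\|\cdot\|_Q$-ball of radius $R\kappa\ell(Q)^\alpha$ with $R\ge1$ contains at most $(CR)^C$ members of $\mathcal N(Q)$.

There are at most $2^{L+1}$ choices for the set of levels. Since $\kappa\ge c/L$, there are at most $e^{CL}$ choices for $(Q_1,p_1)$. Suppose $Q_{i+1}$ lies $t\ge1$ levels below $Q_i$. Then (2) confines $p_{i+1}$ to a ball with $R=4\cdot2^{(k+\alpha)t}$, so $(Q_{i+1},p_{i+1})$ has at most $e^{Ct}$ choices. These values of $t$ sum to at most $L$. Hence there are at most $e^{CL}=n^{O(1)}$ candidates.

**Size of the scores.** Since $\alpha r=k$, we have $|T_i|\le(16\kappa)^r|Q_i|^2$. The slabs are disjoint, so the score (3) satisfies
$$\int F^2\le\frac{16B^2}{N^2}\sum_i\frac{|T_i|}{|Q_i|^2}\le\frac{C\kappa^r}L,\qquad\|F\|_\infty\le4B\,2^{kL}\le4Bn^{1/8}.$$

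**A good candidate.** Given $f$, take a $\kappa$-flat chain from Proposition 6 and round the best polynomial on each cube. Then $\|f-p_i\|_{Q_i}\le2\kappa\ell(Q_i)^\alpha$. Once $\kappa\le1$, the triangle inequality gives (2).

By Markov's inequality, $|f-p_i|$ exceeds $8\kappa\ell(Q_i)^\alpha$ on at most a quarter of $Q_i$. The cube $Q_{i+1}$ occupies at most another quarter. Therefore $P_f(T_i)\ge|Q_i|/(2B)$. For large $n$ we also have $|T_i|\le|Q_i|/(4B)$, and so $\int F\,dP_f\ge1$.

**The risk.** Lemma 11 now bounds the risk by
$$\exp\Big(CL-c\min\Big\{\frac{m^2L}{n\kappa^r},\frac m{n^{1/8}}\Big\}\Big)+\frac{Cn\kappa^r}{m^2L}+\frac{Cn^{1/4}}m .$$
This tends to zero when $m^2=\omega(n\kappa^r)$. The two values of $\kappa$ in Proposition 6 give the two claims of the theorem. ∎

### C.2 Proof of Proposition 6: Typical Points

We use Dorronsoro's inequality [12],
$$\sum_Q|Q|\,E(Q)^2\le C,\tag{10}$$
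and recall its short proof.

Extend each coordinate of $f$ to a function of norm at most $C$ in the Sobolev space $W^{\alpha,2}(\mathbb R^k)$. For a dyadic side length $\ell$, split this function into its frequencies above and below $1/\ell$. On each cube of side $\ell$, approximate the low-frequency part by a polynomial of degree $\alpha$, using the Poincaré inequality of order $\alpha+1$. By Plancherel's identity,
$$\sum_{\ell(Q)=\ell}|Q|E(Q)^2\le C\int|\hat f(\xi)|^2\Big(\ell^{-2\alpha}\mathbf 1_{|\xi|>1/\ell}+\ell^2|\xi|^{2\alpha+2}\mathbf 1_{|\xi|\le1/\ell}\Big)d\xi .$$
The expression in parentheses sums over dyadic $\ell$ to at most $C|\xi|^{2\alpha}$, which proves (10).

By (10), some point $x$ has $\sum_{Q\ni x}E(Q)^2\le C$. At least half of the first $L$ cubes containing $x$ therefore have $E(Q)\le\sqrt{2C/L}$. They form the required chain. ∎

### C.3 Proof of Proposition 6: The Greedy Chain

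Now let $r=1$ and let $\alpha=k$ be even. The function $g=\Delta^{\alpha/2}f$ satisfies $|g|\le G$ almost everywhere, with $G=k^{\alpha/2}\beta$. Fix a power of two $\nu\le1/(128k^2)$.

**Lemma 12.** *Let $Q$ be calm and let $2^{-T}\le\nu$. Among the inner subcubes $Q'$ that lie $T$ levels below $Q$:*

1. *Some $Q'$ has $\Phi(Q')\ge\Phi(Q)-\sigma T/(32k)$.*
2. *Every $Q'$ has $E(Q')\le C_12^{-T}E(Q)+C_T\sigma$.*

*Here $C_1$ does not depend on $T$, and neither constant depends on $\sigma$, $f$ or $Q$.*

*Proof.* Rescale $Q$ to the unit cube and multiply $f$ by $\ell(Q)^{-\alpha}$. This preserves $\Phi$ and $E$. Let $g_t$ be the function obtained by averaging $g$ over each dyadic cube of level $t$. Then $g_t-g_0$ has mean zero, and calmness gives $g_t-g_0\le\sigma t$.

The subcubes that are not inner have total volume at most $2k\nu\le1/2$. So the average of $g_T-g_0$ over the inner subcubes is at least $-4k\nu\sigma T\ge-\sigma T/(32k)$. This proves the first claim.

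For the second claim, the same two properties give $\|g_t-g_0\|_Q\le2\sigma t$. The difference $d_t=g_{t+1}-g_t$ therefore satisfies $\|d_t\|_Q\le2\sigma(2t+1)$. It also has mean zero on every cube of level $t$.

The operator $\Delta^{k/2}$ on $\mathbb R^k$ has a fundamental solution $\Gamma$ proportional to $\log\|x\|_2$. Its gradient is locally integrable because $k\ge2$. Hence
$$\int_Q|\Gamma(x-y)-\Gamma(x-y')|\,dx\le C|y-y'|\qquad(y,y'\in Q).$$
Apply this on each cube of level $t$, with $y'$ its center. Since $d_t$ has mean zero there,
$$\|\Gamma*(d_t\mathbf 1_Q)\|_Q\le C2^{-t}\|d_t\|_Q .$$
We have $g_t\to g$ in $L^1(Q)$, and convolution with $\Gamma$ is bounded on $L^1(Q)$. So the function $u=\Gamma*((g-g_0)\mathbf 1_Q)$ satisfies
$$\|u\|_Q\le C\sigma\sum_{t\ge0}2^{-t}(2t+1)\le C\sigma .$$

Let $p$ attain the minimum in $E(Q)$, and put $w=f-p-u$. Then $\|w\|_Q\le E(Q)+C\sigma$. In the interior of $Q$, the distribution $\Delta^{\alpha/2}w$ is constant, so $\Delta^{\alpha/2+1}w=0$.

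Cut off a fundamental solution of $\Delta^{\alpha/2+1}$ smoothly within radius $\nu/2$. Applying the operator to it gives $\delta_0-\phi$, where $\phi$ is a fixed smooth function supported within that radius. Thus $w=w*\phi$ on a neighborhood of $[\nu,1-\nu]^k$. On that cube, the derivatives of $w$ of order $\alpha+1$ are therefore at most $C(E(Q)+\sigma)$.

On an inner subcube $Q'$, approximate $f=p+w+u$ by $p$ plus the Taylor polynomial of $w$ of degree $\alpha$. This gives
$$E(Q')\le2^{\alpha T}\Big(C2^{-(\alpha+1)T}(E(Q)+\sigma)+2^{kT}\|u\|_Q\Big),$$
which proves the second claim. ∎

Fix $T$ with $2^{-T}\le\nu$ and $C_12^{-T}\le2^{-T/2-1}$, and put $K=2^{T/2+1}C_T$. By Lemma 12, every step of Algorithm 2 from $Q$ to $Q'$ satisfies
$$E(Q')\le2^{-T/2}\max(E(Q),K\sigma).\tag{11}$$
Run the algorithm with
$$M=\lfloor L/(2T)\rfloor,\qquad\sigma=\frac{64kG}{TM}.$$

**The jumps use few levels.** A jump of $t$ levels raises $\Phi$ by more than $\sigma t$. A step lowers it by at most $\sigma T/(32k)$. Since $|\Phi|\le G$, the algorithm terminates, and the total length $t_*$ of its jumps satisfies
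$$t_*\le\frac{2G}\sigma+\frac{TM}{32k}=\frac{TM}{16k}.$$
In particular, every visited cube has level at most $TM+t_*\le L$.

**Most recorded cubes are flat.** Consider the potential
$$e(Q)=\log_2\max\Big(\frac{E(Q)}{K\sigma},\,2^{-T/2}\Big)\ge-\frac T2 .$$
It starts at $O(\log L)$, because $E([0,1]^k)\le1$. By (1), a jump of $t$ levels raises it by at most $2kt$. By (11), a step never raises it, and a step from a cube with $E(Q)>K\sigma$ lowers it by at least $T/2$.

The number of recorded cubes with $E(Q)>K\sigma$ is therefore at most
$$\frac2T\big(2kt_*+O(\log L)\big)\le\frac M4+O(\log L).$$
For large $L$, at least $M/2$ recorded cubes have $E(Q)\le K\sigma=O(1/L)$. They are strictly nested, so they contain the required chain. ∎
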